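# Nearly optimal testing for additivity under bounded variation and an arbitrary covariate law

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests of additivity in nonparametric regression with i.i.d. observations, sub-Gaussian and possibly heteroscedastic errors, and an unknown, completely arbitrary covariate law. The main effects are assumed to have bounded variation. For interactions of bounded Hardy–Krause variation, we construct a polynomial-time test that detects an $L^2$-distance $n^{-3/8}$ from additivity, up to logarithmic factors, in every fixed dimension $d$. The exponent cannot be improved for any covariate law with an absolutely continuous component. Up to logarithmic factors, the same test is adaptively optimal over isotropic Besov balls with $1\le p\le2$ and $sp>d$, and over Besov balls of mixed smoothness with $1\le p\le 2$ and $sp>1$. These results hold for every null hypothesis that prescribes which groups of variables may interact, provided that its components have bounded variation. For additivity against interactions of bounded variation and fixed order $k$, with $d$ unrestricted, the worst-case rate over covariate laws is $\min\{d^{k/8}n^{-3/8},n^{-1/4}\}$ up to powers of $\ln(nd)$.

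**Keywords** Additive models · Besov spaces · Hardy–Krause variation · Minimax testing · Significance testing · Unknown design

## 1 Introduction

Suppose that we observe independent and identically distributed pairs $(\mathbf x_i,y_i)$ with

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad \mathbb E(e^{t\varepsilon_i}\mid \mathbf x_i)\le e^{\sigma^2t^2/2}\ \text{ for all } t\in\mathbb R,\qquad i=1,\dots,n. \tag{1}$$

The covariates $\mathbf x_i$ have a law $P$ on $[0,1]^d$, $d\ge2$. We assume nothing about $P$. It may be discrete or singular, and its coordinates may be strongly dependent.

The attraction of the additive model $f(\mathbf x)=\sum_l f_l(x_l)$ is that it can be estimated at a univariate rate (Stone 1985). Tests of this model were proposed by Eubank et al. (1995), Gozalo and Linton (2001) and Härdle et al. (2001), among others. Abramovich et al. (2009) posed the minimax problem against spatially inhomogeneous interactions of all orders. For an equispaced design, Gaussian errors and interactions in a Besov ball $B^s_{p,q}$ with $p\le2$ and $sp>d$, they gave the rate

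$$n^{-2s''/(4s''+d)},\qquad s''=s-d/(2p)+d/4. \tag{2}$$

Three difficulties remain. First, (2) requires smoothness that grows with $d$, so checking the model brings back the curse of dimensionality that the model was meant to avoid. The condition $sp>d$ also excludes jumps, which are present in several of those authors' test functions. Second, their approach relies on a design under which main effects and interactions are orthogonal. Third, they pointed out that the cost of examining many groups of variables at once was not understood, and a theory for fixed $d$ does not quantify it.

We address these questions for interactions of bounded Hardy–Krause variation. This class contains products of univariate functions of bounded variation and sums of regression trees with summable leaf values. It underlies the highly adaptive lasso, and it can be estimated at the rate $n^{-1/3}$ up to logarithmic factors (Bibaut and van der Laan 2019; Fang et al. 2021). For fixed $d$ and main effects of bounded variation, we show that one test detects such interactions at the rate $n^{-3/8}$, up to logarithmic factors, under all laws $P$ simultaneously. This is faster than the rate at which the additive null model itself can be estimated. We also show that the rate (2) survives, up to logarithmic factors, under every $P$. Finally, we determine the polynomial dependence on $d$ for interactions of a fixed order.

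For detecting a univariate signal in white noise, the exponent $3/8$ goes back to Lepski and Spokoiny (1999). Ingster and Sapatinas (2009) treated multivariate ellipsoids, including those of mixed smoothness, and Comminges and Dalalyan (2013) treated composite null hypotheses over ellipsoids. Both papers take the design law as known. Gayraud and Ingster (2012) and Kotekal and Gao (2023) detect sparse additive signals against a zero null. Lundborg et al. (2024) obtain optimal significance tests over Hölder classes under conditions on the design density, with exponents that depend on the dimension. We know of no earlier minimax testing rate for Hardy–Krause variation with $d\ge 2$, even under the uniform design.

Several ingredients of our construction are borrowed. Pairing a quadratic statistic with one that responds to large coefficients is the idea of Spokoiny (1996) and Lepski and Spokoiny (1999). The decomposition of orthants into dyadic boxes is the range-tree device of Bentley (1980). Regularized quadratic statistics appear in Hagrass et al. (2024) and Sang et al. (2026). Minimizing a statistic over the null class follows Bull and Nickl (2013), and our maximal residual correlation resembles the constraint of Candès and Tao (2007). What we add is a way of combining these devices, through the identity (9) below, that requires neither orthogonality nor an estimate of a design density or of the error variances.

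Section 2 sets up the problem and states the rates. The tests are constructed in Sect. 3, and Sect. 4 gives examples. Section 5 lists what is left open. All proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Function classes

For a family $\mathcal A$ of nonempty subsets of $\{1,\dots,d\}$, let $\mathcal V(\mathcal A,M)$ be the class of functions

$$g(\mathbf x)=\sum_{A\in\mathcal A}\mu_A([\mathbf 0,\mathbf x_A]),\qquad \sum_{A\in\mathcal A}\|\mu_A\|_{TV}\le M,$$

where $\mathbf x_A=(x_l)_{l\in A}$ and $\mu_A$ is a signed measure on $[0,1]^A$. We write $\mathcal V_k(M)$ when $\mathcal A$ consists of all sets of size $k$. This class also contains terms of lower order, since $\mu_A$ may charge the faces of the cube. In particular, $\mathcal V_d(M)$ consists of the right-continuous functions for which $|g(\mathbf 0)|$ plus the Hardy–Krause variation anchored at $\mathbf 0$ is at most $M$ (Aistleitner and Dick 2015).

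Fix a compactly supported, continuously differentiable orthonormal wavelet $\psi$. It generates two periodized bases of $L^2([0,1]^d)$, which we divide into *layers*. In the isotropic basis, a layer consists of the wavelets of one level and one type. In the tensor-product basis, it consists of the products with a given level in each coordinate, the constant function counting as a separate level. In either basis, at most $C(j+1)^{d-1}$ layers have size $2^j$, and a layer $\psi_1,\dots,\psi_N$ satisfies

$$\sup_{\mathbf x}\sum_{i\le N}|\psi_i(\mathbf x)|\le CN^{1/2}. \tag{3}$$

For $\tau>0$ and $1\le p\le2$, consider the functions whose coefficients on every layer obey

$$\Big(\sum_{i\le N}|w_i|^p\Big)^{1/p}\le MN^{-\tau-1/2}. \tag{4}$$

By (3), their expansions converge uniformly and are uniformly bounded. Suppose that $\psi$ has regularity greater than $s$. Then (4) describes a ball of $B^s_{p,\infty}$ in the isotropic basis, with $\tau=s/d-1/p$ (Meyer 1992). In the tensor-product basis it describes a Besov ball of mixed smoothness $s$, with $\tau=s-1/p$. We take (4) as the definition of these two *Besov classes*, and restrict $\tau$ to a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. To the classes $\mathcal V_k(M)$ we assign the indices $\tau=0$ and $p=1$.

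### 2.2 Nonparametric hypothesis testing

From now on, $\mathcal A$ is a nonempty family of nonempty *proper* subsets of $\{1,\dots,d\}$. It lists the groups of variables that may interact under the null hypothesis. Additivity corresponds to the family of all singletons. Put

$$\Delta_P(f)=\inf\Big\|f-\sum_{A\in\mathcal A}h_A(\mathbf x_A)\Big\|_{L^2(P)},$$

where the infimum is over all measurable real functions $h_A$. Given a class $\mathcal F$ of interactions, we test

$$H_0:\ f\in\mathcal V(\mathcal A,M)$$

against

$$H_1:\ f=g+f_0,\quad g\in\mathcal V(\mathcal A,M),\quad f_0\in\mathcal F,\quad \Delta_P(f)\ge\rho .$$

For a test $\phi$, let $\alpha_P(\phi)$ and $\beta_P(\phi,\rho)$ be the suprema of the Type I and Type II error probabilities over these functions and over all error laws satisfying (1). Throughout,

$$L=\ln(nd).$$

**Theorem 1** *Fix $d\ge2$, $\mathcal A$ and $M,\sigma>0$. Let $\mathcal F$ be $\mathcal V_d(M)$ or one of the Besov classes (4), and put*

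$$\theta=\frac1{2+4\tau+2/p},\qquad r_n=n^{-(1-\theta)/2}.$$

*(i) There are tests $\phi_n$ such that, for all large $n$,*

$$\sup_P\big\{\alpha_P(\phi_n)+\beta_P(\phi_n,\,r_nL^{d/2+1})\big\}\le 1/n,$$

*where the supremum is over all probability laws on $[0,1]^d$.*

*(ii) Let $P$ have a nonzero absolutely continuous component, and let $\gamma\in(0,1)$. There is $c>0$ such that, for all large $n$,*

$$\inf_\phi\big\{\alpha_P(\phi)+\beta_P(\phi,cr_n)\big\}\ge\gamma .$$

*This holds even if $P$ is known and the errors are known to be $N(0,\sigma^2)$.*

The three rates are as follows.

| Interaction class | $r_n$ |
|---|---|
| Bounded Hardy–Krause variation | $n^{-3/8}$ |
| Besov, mixed smoothness | the rate (2) with $d$ replaced by 1 |
| Besov, isotropic | the rate (2) |

The next theorem lets $d$ grow.

**Theorem 2** *Fix $k\ge2$ and $M,\sigma>0$. Let $\mathcal A$ be the family of singletons, let $\mathcal F=\mathcal V_k(M)$, and put*

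$$r_{n,d}=\min\{d^{k/8}n^{-3/8},\ n^{-1/4}\}.$$

*For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following statements hold for all $n\ge n_0$ and all $d\ge k$.*

*(i) There is a test $\phi_n$ with $\sup_P\{\alpha_P(\phi_n)+\beta_P(\phi_n,r_{n,d}L^{k+3})\}\le1/n$.*

*(ii) If $P$ is uniform, then $\inf_\phi\{\alpha_P(\phi)+\beta_P(\phi,cr_{n,d})\}\ge\gamma$.*

For pairwise interactions, multiplicity therefore costs a factor $d^{1/4}$ until $d$ reaches $\sqrt n$. Beyond that point the further cost is only logarithmic.

**Remark 1** Some logarithmic factor is necessary. For $\mathcal F=\mathcal V_d(M)$, uniform $P$ and the error laws (1), the lower bound of Theorem 1 holds with $r_n$ replaced by $n^{-3/8}L^{(d-1)/8}$. This is proved in the Appendix.

**Remark 2** The lower bound in Theorem 1 uses a single layer. The theorem therefore covers Besov balls with any third index $q$.

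### 2.3 Dictionaries

We treat both theorems together, putting $k=d$ in the setting of Theorem 1. In both settings, every $A\in\mathcal A$ has at most $k-1$ elements. Constants $C$ depend only on $k$, $M$, $\sigma$, $\psi$, $\tau_{\min}$ and $\tau_{\max}$, and so does the meaning of "large $n$" in the upper bounds. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $\ell^p$-norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Split the data into a pilot sample and two main samples, each of size $m=\lfloor n/3\rfloor$. In each coordinate, the pilot values divide $[0,1]$ into at most $2m+1$ *cells*: the values themselves and the gaps that they leave. Number the cells from left to right, and append empty cells until there are $2^J$, where $J=\lceil\log_2(2m+1)\rceil$. A *dyadic interval* is the union of the cells in a dyadic block of indices. Every point lies in the intervals of exactly $J+1$ blocks.

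The *null dictionary* $v(\mathbf x)$ is the vector of all indicators $\prod_{l\in A}\mathbf 1\{x_l\in I_l\}$, where $A\in\mathcal A$ and the $I_l$ are dyadic intervals. For the alternative we use a dictionary $u(\mathbf x)$ of one of two kinds.

* The *box dictionary* is defined like $v$, with $A$ ranging over all sets of size $k$. We call it *matched* to $\mathcal V_k(M)$.
* A *wavelet dictionary* of index $\tau'\ge\tau_{\min}$ consists of the functions $N^{-\tau'-1/2}\psi_i$ from all layers of size $N\le n^{1/\tau_{\min}}$ of one basis. It is *matched* to the class (4) in that basis if $\tau-1/L\le\tau'\le\tau$. These dictionaries are used only for fixed $d$.

Every dictionary has at most $e^{CL}$ entries. Put $D_0=\sup|v|^2$ and $D=\sup|u|^2$. Define $\mathcal N(\lambda)=nD/\lambda$ for boxes, and $\mathcal N(\lambda)=L^d(n/\lambda)^{1/(1+2\tau)}$ for wavelets.

**Lemma 1** *Let $u$ be matched to $\mathcal F$. With probability at least $1-e^{-3L}$ over the pilot sample, every $g\in\mathcal V(\mathcal A,M)$ and every $f_0\in\mathcal F$ can be written as*

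$$g=a_*'v+e_0,\qquad f_0=b'u+e_1,\qquad |a_*|_1\le CL^{k-1},\qquad |b|_p^p\le CL^k,$$

*where $\sup|e_j|\le C$ and $\int e_j^2\,dP\le CL/n$ for $j=0,1$. Moreover, for any $m$ points and any $\lambda>0$,*

$$\sum_j\min\Big\{1,\ \lambda^{-1}\sum_{i\le m}u_j(\mathbf x_i)^2\Big\}\le C\mathcal N(\lambda). \tag{5}$$

## 3 Main results

### 3.1 A non-adaptive test

For the main sample $t\in\{1,2\}$, let $Y_t$ be the vector of responses. Let $U_t$ and $V_t$ be the matrices with rows $u(\mathbf x_i)'$ and $v(\mathbf x_i)'$. Put

$$\lambda_0=D_0L^2,\qquad \Gamma=L^k\sqrt{\lambda_0},\qquad B_t=(I+V_tV_t'/\lambda_0)^{-1/2}.$$

The usual ridge regression formula gives

$$|B_ty|^2=\min_a\big\{|y-V_ta|^2+\lambda_0|a|^2\big\}. \tag{6}$$

Hence $\|B_t\|\le1$, and $|B_tV_ta|\le\Gamma$ whenever $|a|_1\le L^k$. For fixed $d$, the matrix $B_t$ thus reduces a null regression vector, whose length may be of order $\sqrt n$, to polylogarithmic length.

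Choose $\lambda\ge DL^2$, and put

$$W_t=B_tU_t,\qquad Z_t=B_tY_t,\qquad H=(W_1'W_1+\lambda I)^{-1},\qquad Q=W_1HW_2'.$$

The test statistics are

$$T=Z_1'QZ_2,\qquad S=\min_{|a|_1\le L^k}\big|\lambda HW_2'(Z_2-B_2V_2a)\big|_\infty, \tag{7}$$

and the test is

$$\phi_n(u,\lambda)=\mathbf 1\big\{T>L\Gamma^2+L^2\|Q\|_F\ \text{ or }\ S>L\sqrt\lambda\big\}. \tag{8}$$

The statistic $T$ correlates a ridge fit from the first sample with the responses of the second. Since the two samples are independent, no error variance has to be subtracted. The statistic $S$ looks for what the ridge fit has shrunk away. For every vector $b$,

$$W_2b=Q'W_1b+\lambda W_2Hb. \tag{9}$$

The first term on the right is the part of the signal seen by $T$. The second is a combination, with the original coefficients $b$, of the directions scanned by $S$. A bound on $|b|_1$ therefore remains usable however $P$ distorts the geometry of the dictionary.

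**Theorem 3** *Consider the setting of Theorem 1 or Theorem 2. Let $n$ be large, let $P$ be arbitrary, and let $\lambda\ge DL^2$.*

*(i) Under $H_0$, the test (8) rejects with probability at most $Ce^{-3L}$, for each of the dictionaries $u$.*

*(ii) Let $u$ be matched to $\mathcal F$, and let $f=g+f_0$ with $g\in\mathcal V(\mathcal A,M)$ and $f_0\in\mathcal F$. The test accepts with probability at most $Ce^{-3L}$ whenever*

$$n\Delta_P(f)^2\ge C\big\{L\Gamma^2+L^2\mathcal N(\lambda)^{1/2}+L^{k+1}\lambda^{p/2}\big\}. \tag{10}$$

### 3.2 An adaptive test

Let $\mathcal U$ contain the box dictionary. In the setting of Theorem 1, let it also contain the wavelet dictionaries of both bases with indices $\tau_{\min}+i/L\le\tau_{\max}$, $i=0,1,\dots$. To cover very large $d$, we add a test based on the box dictionary without any ridge step:

$$\phi_n^\infty=\mathbf 1\Big\{\min_{|a|_1\le L^k}|U_2'(Y_2-V_2a)|_\infty>L\sqrt n\Big\}.$$

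The adaptive test is

$$\phi_n^a=\max\Big\{\phi_n^\infty,\ \max_{u\in\mathcal U}\ \max_{0\le i\le\log_2n}\phi_n(u,2^iDL^2)\Big\}.$$

**Theorem 4** *The test $\phi_n^a$ does not depend on $P$, $M$, $\sigma$, $p$ or $\tau$. For fixed $d$, it satisfies Theorem 1(i) simultaneously for $\mathcal V_d(M)$ and for all Besov classes (4) with $p\in[1,2]$ and $\tau\in[\tau_{\min},\tau_{\max}]$. In the setting of Theorem 2, with $k$ given, it satisfies Theorem 2(i).*

Computing $\phi_n^a$ requires only linear algebra and linear programming. For fixed $k$ and $\tau_{\min}$, these problems have size polynomial in $n$ and $d$.

## 4 Examples

*Interactions with jumps.* The simulations of Abramovich et al. (2009) include interactions $h_1(x_1)h_2(x_2)$ built from the discontinuous Blip and Heavisine functions. These lie in no Besov ball with $sp>d$. Their right-continuous versions belong to $\mathcal V_2(M)$ for a suitable $M$, because a product of univariate functions of bounded variation corresponds to a product of finite signed measures.

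*Significance of a covariate.* Take $\mathcal A=\{\{1,\dots,d-1\}\}$. Then

$$\Delta_P(f)^2=\mathbb E\,\mathrm{Var}\{f(\mathbf x)\mid x_1,\dots,x_{d-1}\}.$$

For a binary response, this vanishes exactly when $y$ and $x_d$ are conditionally independent given the other covariates. Without restrictions on the null, that hypothesis admits no nontrivial test (Shah and Peters 2020). Theorem 1 shows that bounded Hardy–Krause variation of the regression function is enough for the rate $n^{-3/8}$, up to logarithmic factors, in every fixed dimension. No model for $x_d$ given the other covariates is needed.

*Constancy of a treatment effect.* Let $x_d$ be a binary treatment, and take $\mathcal A=\{\{1,\dots,d-1\},\{d\}\}$. The null hypothesis says that the two regression surfaces differ by a constant. The upper bound of Theorem 1 applies with no assumption on the propensity score.

## 5 Concluding remarks

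When the null components have bounded variation, an unknown and arbitrary covariate law leaves the testing exponent unchanged for all the classes considered here. For Hardy–Krause variation and mixed smoothness, that exponent is the univariate one in every fixed dimension.

We have not determined the exact logarithmic factors. For $\mathcal V_d(M)$, our bounds place the power of $L$ between $(d-1)/8$ and $d/2+1$. The thresholds in (8) were chosen to be free of unknown constants. They are conservative, and practical use would call for a finer calibration, which we have not studied. Under particular singular designs faster rates are possible, and we do not characterize them.

## Appendix

### Proofs of Theorems 1 and 2

The upper bounds are contained in Theorem 4, so only the lower bounds are proved here. We use the mixture method of Ingster (1993).

**Lemma 2** *Let $\zeta_1,\dots,\zeta_{K^2}$ be orthogonal in $L^2(P)$, with squared norms at most $C_0$. Divide them into $K$ groups of size $K$. Independently in each group, choose one function and one sign uniformly at random. Let $f$ be $\delta\sigma n^{-1/2}$ times the signed sum of the chosen functions, and suppose that always $\|f\|_\infty\le\sigma$.*

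*If $y\in\{-\sigma,\sigma\}$ has conditional mean $f(\mathbf x)$, then for every test the Type I error at $f=0$ plus the average Type II error is at least*

$$1-\tfrac12\big[\exp\{\cosh(C_0\delta^2)-1\}-1\big]^{1/2}.$$

*For $N(0,\sigma^2)$ errors the same bound holds up to $o(1)$, provided that $K\max_f\|f\|_\infty^2\to0$.*

*Proof* Let $\tilde f$ be an independent copy of $f$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P)$. In the binary model, the second moment of the mixture likelihood ratio under $f=0$ is

$$\mathbb E\big(1+\langle f,\tilde f\rangle/\sigma^2\big)^n\le \mathbb E\,e^{n\langle f,\tilde f\rangle/\sigma^2}\le\Big(1+\frac{\cosh(C_0\delta^2)-1}K\Big)^K\le e^{\cosh(C_0\delta^2)-1}.$$

The total variation distance is at most half the square root of the $\chi^2$-divergence, which gives the first claim.

In the Gaussian model the second moment is $\mathbb E(\int e^{f\tilde f/\sigma^2}dP)^n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the preceding bound is multiplied by at most $\exp(C_0\delta^2K\max_f\|f\|_\infty^2/\sigma^2)$, which tends to one. □

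The binary model satisfies (1) by Hoeffding's lemma. The bound of Lemma 2 exceeds $\gamma$ when $\delta$ is small enough. It remains to choose the functions $\zeta_i$. We may suppose that $\psi$ is supported in $[0,2^{j_0}]$ for an integer $j_0$.

*Proof of Theorem 1(ii).* In this proof the constants may also depend on $P$. There are $c_0>0$ and a set $\Omega$ of Lebesgue measure $|\Omega|>0$ such that $P$ dominates $c_0$ times Lebesgue measure on $\Omega$.

Choose $j$ with $N=2^{jd}\asymp n^{2\theta}$, and partition the unit cube into dyadic cubes $R$ of side $2^{j_0-j}$. Each $R$ supports a function

$$\zeta_R(\mathbf x)=N^{1/2}\prod_{l\le d}\psi(2^jx_l-i_l).$$

These functions belong to a single layer of either basis. Each is the distribution function of a signed measure of total variation at most $CN^{1/2}$.

Fix a small $\eta>0$, to be specified below. Call $R$ *good* if

$$|R\cap\Omega|\ge(1-\eta)|R|\qquad\text{and}\qquad P(R)\le4|R|/|\Omega|.$$

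By the Lebesgue density theorem, the proportion of cubes satisfying the first condition tends to $|\Omega|$. By Markov's inequality, the proportion violating the second is at most $|\Omega|/4$. For large $n$ we can therefore select $K^2$ good cubes with $K\asymp\sqrt N\asymp n^\theta$. Their functions $\zeta_R$ are nonzero on disjoint sets and have bounded $L^2(P)$-norms. We apply Lemma 2 to them.

The coefficients of $f$ have $\ell^p$-norm

$$\delta\sigma n^{-1/2}K^{1/p}\le C\delta N^{-\tau-1/2},$$

by the definition of $\theta$. Thus $f\in\mathcal F$ for small $\delta$ in all three cases. Also $\|f\|_\infty^2\le CN/n$, so that $K\|f\|_\infty^2\le Cn^{3\theta-1}\to0$, because $\theta<1/3$.

To bound $\Delta_P(f)$ from below, let $R$ be one of the $K$ chosen cubes, and draw $\mathbf x,\tilde{\mathbf x}$ independently and uniformly from $R$. For a function $h$, let $\square h$ be its alternating sum over the $2^d$ corners of the box spanned by these two points. If $h=\sum_{A\in\mathcal A}h_A(\mathbf x_A)$, then $\square h=0$, since each $A$ omits a coordinate.

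The product form of $\zeta_R$ gives $\mathbb E(\square\zeta_R)^2=c_1N$ and $(\square\zeta_R)^2\le C_1N$, where $c_1,C_1>0$ depend only on $\psi$ and $d$. Each corner is uniform on $R$. Hence the event $E$ that all corners lie in $\Omega$ has probability at least $1-2^d\eta$. Taking $\eta=c_1/(2^{d+1}C_1)$ and using the Cauchy–Schwarz inequality, we obtain

$$\frac{c_1N\delta^2\sigma^2}{2n}\le\mathbb E\big[\{\square(f-h)\}^2\mathbf 1_E\big]\le\frac{4^d}{|R|}\int_{R\cap\Omega}(f-h)^2\,d\mathbf x .$$

Since $|R|\asymp1/N$, summing over the chosen cubes gives $\Delta_P(f)^2\ge c\delta^2K/n\asymp\delta^2r_n^2$. □

*Proof of Theorem 2(ii).* Let $d_1=\min\{d,\lfloor n^{1/k}\rfloor\}$, and choose $j\ge j_0$ with $N=2^{jk}\asymp(n/d_1^k)^{1/2}$. For every set of $k$ coordinates among the first $d_1$, take the $k$-variate functions $\zeta_R$ of level $j$ in those coordinates.

Under the uniform law these functions are orthonormal. Because $\int\psi=0$ and $k\ge2$, they are orthogonal to all square-integrable additive functions. Their number is of order $d_1^kN$, so Lemma 2 can be used with $K\asymp(nd_1^k)^{1/4}$.

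The total variation of $f$, and hence its supremum norm, is at most $C\delta K(N/n)^{1/2}\le C\delta$. For small $\delta$ we therefore have $f\in\mathcal V_k(M)$ and $\|f\|_\infty\le\sigma$. Finally, $\Delta_P(f)^2=\delta^2\sigma^2K/n\asymp\delta^2r_{n,d}^2$. □

*Proof of Remark 1.* Take all products of wavelets supported in $[0,1]$ with levels $j_1,\dots,j_d\ge j_0$ summing to $j$. They are orthonormal and orthogonal to the null model. There are of order $2^jj^{d-1}$ of them, and each has variation at most $C2^{j/2}$.

Choose $j$ with $2^jj^{(d-1)/2}\asymp\sqrt n$, and use the binary model of Lemma 2 with $K\asymp(2^jj^{d-1})^{1/2}$. Then $f$ has variation at most $C\delta$, and $\Delta_P(f)^2\asymp\delta^2n^{-3/4}L^{(d-1)/4}$. □

### Proof of Lemma 1

Represent one coordinate of the pilot sample as the quantile transform of $m$ independent uniform variables. The preimage of a gap is an interval that contains none of them. The largest uniform spacing exceeds $4L/m$ with probability at most $(m+1)e^{-4L}$. By a union bound over the coordinates, with probability at least $1-e^{-3L}$ every gap has marginal probability at most $4L/m$. We work on this event.

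Write

$$\mu_A([\mathbf 0,\mathbf x_A])=\int\prod_{l\in A}\mathbf 1\{x_l\ge z_l\}\,d\mu_A(\mathbf z).$$

Replace each interval $[z_l,1]$ by the union of the cells that it contains. This changes the interval only within one gap. The new set corresponds to a final segment of indices, so it is a disjoint union of at most $J+1$ dyadic intervals.

The integrand is thus a sum of at most $(J+1)^{|A|}$ dictionary entries and a remainder. The remainder is the indicator of a set of $P$-measure at most $4kL/m$. Integrate with respect to $\mu_A$, sum over $A$, and apply Minkowski's inequality to the remainders. Since $J+1\le CL$, this proves the assertions for $g$ and for $f_0\in\mathcal V_k(M)$. For boxes, the left side of (5) is at most $mD/\lambda$.

For a Besov class, let $b_i=N^{\tau'+1/2}w_i$ on the retained layers. By (4), $b$ has $\ell^p$-norm at most $M$ on each of these layers, and there are at most $CL^d$ of them. By (3) and (4), an omitted layer contributes at most $CN^{-\tau}$ to the supremum norm of $e_1$. Summing gives $\sup|e_1|\le CL^{d-1}/n\le Cn^{-1/2}$.

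On a retained layer, $\sum_ju_j(\mathbf x)^2\le CN^{-2\tau'}\le CN^{-2\tau}$, because $N^{1/L}\le C$. The contribution of this layer to (5) is therefore at most

$$\min\{N,\ C(n/\lambda)N^{-2\tau}\}\le C(n/\lambda)^{1/(1+2\tau)}.$$

Summing over the layers proves (5). □

### Proof of Theorem 3

Condition on a pilot sample for which Lemma 1 holds. Under $H_0$ we take $f_0=0$, $b=0$ and $e_1=0$. For large $n$ we have $|a_*|_1\le L^k$. Note also that $\Gamma\ge L$. Each event introduced in Steps 1 and 2 fails with probability at most $Ce^{-3L}$, and we work on their intersection.

*Step 1: the design.* For $j=0,1$, the variables $e_j(\mathbf x_i)^2$ are independent and bounded, and their sum over a main sample has mean at most $CL$. By Bernstein's inequality,

$$\sum_ie_j(\mathbf x_i)^2\le CL\quad\text{on both main samples.} \tag{11}$$

Define

$$z(\mathbf x)=\big(v(\mathbf x)/\sqrt{\lambda_0},\ u(\mathbf x)/\sqrt\lambda,\ f_0(\mathbf x)/L\big),$$

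so that $|z|^2\le CL^{-2}$. Let $\Sigma=I+m\int zz'\,dP$, and let $\Sigma_t=I+\sum_i z(\mathbf x_i)z(\mathbf x_i)'$, where the sum is over sample $t$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.4). Consider a sum of independent, centred, symmetric $q\times q$ matrices, each of norm at most $\kappa$, whose expected squares sum to a matrix of norm at most $\nu$. The inequality states that this sum has norm exceeding $x$ with probability at most $2q\exp\{-x^2/(2\nu+2\kappa x/3)\}$.

It applies to $\Sigma^{-1/2}(\Sigma_t-\Sigma)\Sigma^{-1/2}$ with $\kappa,\nu\le CL^{-2}$ and $q\le e^{CL}$. Hence, except with probability $e^{CL-cL^2}$,

$$\tfrac12\Sigma\preceq\Sigma_t\preceq\tfrac32\Sigma,\qquad t=1,2. \tag{12}$$

Evaluate these quadratic forms at $(-\sqrt{\lambda_0}\,a,\sqrt\lambda\,w,0)$ and minimize over $a$. By (6), the minimum for $\Sigma_t$ equals $|W_tw|^2+\lambda|w|^2$. Thus $W_2'W_2\preceq3H^{-1}$, that is, $\|W_2H^{1/2}\|\le\sqrt3$. We also have $\|W_1H^{1/2}\|\le1$ and $\|H\|\le1/\lambda$. It follows that

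$$\|Q\|\le\sqrt3,\qquad \|\lambda W_2H\|\le\sqrt{3\lambda}. \tag{13}$$

The diagonal entries of $H$ satisfy

$$H_{jj}\ge\{(W_1'W_1)_{jj}+\lambda\}^{-1}\ge\{(U_1'U_1)_{jj}+\lambda\}^{-1}.$$

For a matched dictionary, (5) therefore gives

$$\|Q\|_F^2\le3\,\mathrm{tr}(W_1HW_1')=3\sum_j(1-\lambda H_{jj})\le C\mathcal N(\lambda). \tag{14}$$

Next, evaluate (12) at $(-\sqrt{\lambda_0}\,a,0,L)$ and minimize over $a$. Let $F_t$ be the vector of values of $f_0$ on sample $t$. The minimum for $\Sigma_t$ is $|B_tF_t|^2+L^2$. The minimum for $\Sigma$ is at least $m\Delta_P(f_0)^2=m\Delta_P(f)^2$, because $a'v$ has the structure of the null model. By (11), $|B_tF_t-W_tb|\le C\sqrt L$. Writing $\omega=|W_2b|$, we conclude that

$$n\Delta_P(f)^2\le C(\omega^2+L^2),\qquad |W_1b|\le C(\omega+L). \tag{15}$$

*Step 2: the errors.* Condition on all the covariates, and write

$$Z_t=W_tb+\eta_t+\xi_t,\qquad \eta_t=B_tV_ta_*,\qquad |\eta_t|\le\Gamma .$$

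Here $\xi_t$ is $B_t$ applied to the vector with entries $e_0(\mathbf x_i)+e_1(\mathbf x_i)+\varepsilon_i$. By (1), (11) and a union bound,

$$|w'\xi_t|\le C\sqrt L\,|w| \tag{16}$$

holds simultaneously for any list of $e^{CL}$ vectors $w$ determined by the covariates.

Write $b=b^{(1)}+b^{(2)}$, where $b^{(1)}$ retains the entries of modulus greater than $\lambda^{-1/2}$. We use (16) for the columns of $\lambda W_2H$ and for the vectors

$$W_2b,\qquad QW_2b,\qquad Q\eta_2,\qquad Q'\eta_1,\qquad \lambda W_2Hb^{(2)}.$$

Let $\varepsilon^{(1)},\varepsilon^{(2)}$ be the two error vectors. For a fixed matrix $G$ and $x\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) gives $|\varepsilon^{(1)\prime}G\varepsilon^{(2)}|\le C\sigma^2x\|G\|_F$ with probability at least $1-2e^{-x}$. Take $G=B_1QB_2$ and $x=3L$. The remaining terms of $\xi_1'Q\xi_2$ are deterministic or linear in the errors. They are at most $CL$ by (11), (13) and the sub-Gaussian tail bound. Thus $|\xi_1'Q\xi_2|\le CL(1+\|Q\|_F)$. Together with (13) and (16), this yields

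$$|(\eta_1+\xi_1)'QZ_2|\le C\big(\Gamma\omega+\Gamma^2+L\|Q\|_F\big). \tag{17}$$

*Step 3: the null hypothesis.* Here $b=0$ and $\omega=0$, so (17) gives $T\le C(\Gamma^2+L\|Q\|_F)$. Taking $a=a_*$ in (7) and using (13) and (16) gives $S\le C\sqrt{\lambda L}$. For large $n$, both statistics are below their thresholds. This proves (i).

*Step 4: the alternative.* Suppose that the test accepts. Let $\hat a$ attain the minimum in (7), and put $\tilde Z=Z_2-B_2V_2\hat a$. Then $|\tilde Z-Z_2|\le\Gamma$. This bound is deterministic, so the dependence of $\hat a$ on the errors causes no difficulty.

Let $\Xi=\lambda^{p/2}|b|_p^p$. Since $1\le p\le2$,

$$\sqrt\lambda\,|b^{(1)}|_1\le\Xi,\qquad \lambda|b^{(2)}|^2\le\Xi .$$

Identity (9) follows from $H(W_1'W_1+\lambda I)=I$. Taking its inner product with $\tilde Z$ gives

$$(W_2b)'\tilde Z=(W_1b)'Q\tilde Z+b^{(1)\prime}\lambda HW_2'\tilde Z+(\lambda W_2Hb^{(2)})'\tilde Z. \tag{18}$$

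By (16), the left side is at least $\omega^2-C\Gamma\omega$.

The first term on the right equals

$$T-(\eta_1+\xi_1)'QZ_2+(W_1b)'Q(\tilde Z-Z_2).$$

By (13), (15) and (17), it is at most $T+C(\Gamma\omega+\Gamma^2+L\|Q\|_F)$. The second term is at most $|b^{(1)}|_1S\le L\Xi$. By (13), $|\lambda W_2Hb^{(2)}|\le\sqrt{3\Xi}$, so (16) bounds the third term by $C\sqrt\Xi\,(\omega+\Gamma)$.

Insert these bounds and the acceptance threshold for $T$ into (18). Solving the resulting quadratic inequality in $\omega$ gives

$$\omega^2\le C\big(L\Gamma^2+L^2\|Q\|_F+L\Xi\big).$$

By (14), (15) and the bound $|b|_p^p\le CL^k$, this contradicts (10) when the constant there is large enough. This proves (ii). □

### Proof of Theorem 4

*Type I error.* For the box dictionary, the columns of $U_2$ have length at most $\sqrt n$. Let $\xi$ be the vector with entries $e_0(\mathbf x_i)+e_1(\mathbf x_i)+\varepsilon_i$ on the second sample. As in (16),

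$$|U_2'\xi|_\infty\le C\sqrt{nL} \tag{19}$$

with probability at least $1-Ce^{-3L}$. Under $H_0$, the choice $a=a_*$ then shows that $\phi_n^\infty=0$ for large $n$. The test $\phi_n^a$ combines at most $CL^2$ tests. By Theorem 3(i), its Type I error is at most $CL^2e^{-3L}\le1/(2n)$.

For the Type II error, it is enough to find one component test that accepts with probability at most $Ce^{-3L}$.

*Fixed $d$.* Take a matched dictionary from $\mathcal U$. Both $D$ and $\Gamma$ are bounded by powers of $L$, and $\theta$ is bounded away from zero. For large $n$ the grid therefore contains a value $\lambda\in[n^{2\theta/p},2n^{2\theta/p}]$.

The definition of $\theta$ gives $(1-2\theta/p)/(1+2\tau)=2\theta$. Hence $\mathcal N(\lambda)\le CL^dn^{2\theta}$ for all three classes. The right side of (10) is then at most

$$Cn^\theta\big(L^{2+d/2}+L^{d+1}\big)\le Cn^\theta L^{d+1}.$$

Under the alternative, $n\Delta_P(f)^2\ge n^\theta L^{d+2}$, so Theorem 3(ii) applies for large $n$.

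*Unrestricted $d$ with $d^k\le n$.* Use the box dictionary, for which $D_0\le CdL$ and $D\le Cd^kL^k$. Take $\lambda=2^iDL^2$ with $2^i\asymp(n/d^k)^{1/2}$, and put $E_n=(nd^k)^{1/4}=nr_{n,d}^2$. Since $d\le d^{k/2}\le E_n$, the three terms in (10) satisfy

$$L\Gamma^2\le CE_nL^{2k+4},\qquad L^2\mathcal N(\lambda)^{1/2}\le CE_nL,\qquad L^{k+1}\sqrt\lambda\le CE_nL^{3k/2+2}.$$

Under the alternative, $n\Delta_P(f)^2\ge E_nL^{2k+6}$, so Theorem 3(ii) applies again.

*Unrestricted $d$ with $d^k>n$.* By Hoeffding's inequality, with probability at least $1-e^{-3L}$ all entries of $U_2'U_2-m\int uu'\,dP$ are at most $C\sqrt{nL}$ in modulus. Work on this event and on (19), and suppose that $\phi_n^\infty$ accepts, with minimizer $\hat a$.

Every entry of $v$ is also an entry of $u$. Hence $b'u+(a_*-\hat a)'v=w'u$ for some $w$ with $|w|_1\le CL^k$, and $Y_2-V_2\hat a=U_2w+\xi$. Acceptance and (19) give $|U_2'U_2w|_\infty\le2L\sqrt n$. Consequently,

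$$m\int(w'u)^2\,dP\le2L\sqrt n\,|w|_1+C\sqrt{nL}\,|w|_1^2\le C\sqrt n\,L^{2k+1}.$$

The function $w'u$ differs from $f_0-e_1$ by an additive function. Therefore $n\Delta_P(f)^2\le C\sqrt n\,L^{2k+1}$. For large $n$, this contradicts the separation $n\Delta_P(f)^2\ge\sqrt n\,L^{2k+6}$. □
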